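\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\defeq}{\coloneqq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Diophantine Law for the Cost of Self-Synchronization\\on Parallel Asynchronous Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We consider $n$ parallel lines on which the pulses of each line are sent at least one time unit apart, each pulse suffers an arbitrary delay smaller than $D$, and the receiver observes only the order of arrivals.
We prove that the zero-error rate lost by not having a clock at the receiver is $\min_{a/b}\big(b+\sqrt{n|D-a/b|}\big)$, up to factors polylogarithmic in $n$ and an additive constant, uniformly for $D$ in compact subsets of $(0,\infty)$.
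The loss is thus $O(\log n)$ for each rational $D$, but $n^{1/4+o(1)}$ for almost every $D$, including every irrational algebraic one.
\end{abstract}

\section{Introduction}

Let $C_n(D)$ denote the zero-error capacity, in nats per unit time, of a bus of $n$ asynchronous lines with skew bound $D$ and no clock at the receiver; the channel is defined below.
Let $s=s(D)$ be the positive root of
\begin{equation}
  e^{-s}+e^{-sD}=1 .
\end{equation}
With a clock, the lines are separate shift channels and the capacity is $ns$; see \cite{kp} for integer $D$ and \cite[Sec.~V]{kst} for a continuous-time version.
The cost of self-synchronization is therefore
\begin{equation}
  R_n(D)\defeq ns-C_n(D).
\end{equation}
The case of $D=2$ and integer sending times is the channel with arbitrary skews of Engelberg and Keren \cite{ek}.
There $s=\ln\frac{1+\sqrt5}{2}$, and their coding scheme, together with the converse of Kova\v{c}evi\'c \cite{kov}, shows that the capacity per line tends to $s$.
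In other words, the clock is worth $o(n)$.

We determine below how much it is worth for every real $D>0$, up to logarithmic factors.
The answer is
\begin{equation}
\label{eq:psi}
  \Psi_n(D)\defeq\min_{a,b\in\Z,\ b\ge1}\Big(b+\sqrt{n\,|D-a/b|}\Big).
\end{equation}
It is bounded when $D$ is rational, typically grows like $n^{1/4}$, and can be as large as $n^{1/3}$.

For transmissions that do not overlap, the corresponding cost is classical: the codes are antichains \cite{verhoeff}, and Sperner's theorem gives a redundancy of $\frac12\ln n+O(1)$.
Blaum and Bruck \cite{bb1,bb2} allowed overlap, limiting the number of pulses that arrive out of order rather than their delay.
We know of no earlier result in which the cost depends on the arithmetic of the skew bound.
The dependence arises as follows.
A receiver can do without a clock if it knows how many pulses are sent at each instant, and fixing these numbers costs $O(\ln n)$ per instant.
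But the optimal clocked code uses the instants $i+jD$, whose number per unit time is unbounded if $D$ is irrational.
To use only $w$ of them per unit time, the transmitter must hold pulses back, at a cost of roughly $n|D-a/b|/w$ for a fraction with $b\le w$.
Balancing the two costs gives \eqref{eq:psi}.
Most of our work goes into showing that no code does much better.

The channel is defined as follows.
An input $x$ of duration $T$ specifies on each line a finite set of sending times in $[0,T)$, any two of them at least $1$ apart.
A pulse $u$ is identified by its line and its rank on that line.
If sent at time $x_u$, it arrives at an arbitrary time in $[x_u,x_u+D)$.
Pulses on one line are identical, so we may assume that they do not overtake each other.
The output is the sequence of line indices in order of arrival, with ties broken arbitrarily.
Two inputs are confusable if they can produce the same output, and a zero-error code is a set of pairwise non-confusable inputs.
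Finally, $C_n(D)$ is the upper limit, as $T\to\infty$, of $T^{-1}$ times the logarithm of the largest size of such a code.

Say that a real vector $y=(y_u)$, increasing along each line, \emph{fits} $x$ if $x_v+D\le x_u$ implies $y_v<y_u$.

\begin{lemma}
\label{lem:conf}
Let $x,x'$ have the same number of pulses on each line.
They are confusable if (i) some $y$ fits both of them, or (ii) for some real vector $y$ we have $x_u,x'_u\in[y_u,y_u+D)$ for all $u$.
\end{lemma}
\begin{IEEEproof}
(i) List the pulses $u_1,u_2,\ldots$ by increasing $y$, breaking ties by line.
Then $x_{u_i}<x_{u_j}+D$ for $i\le j$.
Hence, for small $\epsilon>0$, pulse $u_j$ may arrive at time $\max_{i\le j}x_{u_i}+j\epsilon$, and $x$ produces the listed order.
So does $x'$.
(ii) Let $u$ arrive at time $\max\{x_u,x'_u\}$ under both inputs.
\end{IEEEproof}

The proof of (i) also shows that, for $D=2$ and integer inputs, the possible outputs are exactly the orders allowed by the no switch assumption of \cite{ek}.

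Throughout, $\Lambda\ge2$ is an integer, $D\in[1/\Lambda,\Lambda]$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Lambda$.
We write $\Psi=\Psi_n(D)$, $p=e^{-s}$ and $q=e^{-sD}$.
Dirichlet's theorem states that for every real $Q\ge1$ there are integers $a,b$ with $1\le b\le Q$ and $|bD-a|<1/Q$.
Taking $Q=n^{1/3}$ gives $1\le\Psi\le2n^{1/3}$.

The \emph{duration} $|\omega|$ of a binary word $\omega$ is its number of ones plus $D$ times its number of zeros.
By \emph{random letters} we mean independent letters equal to $1$ with probability $p$ and to $0$ with probability $q$.
A sequence of random letters begins with $\omega$ with probability $e^{-s|\omega|}$.
Any sequence has $O(1)$ prefixes in the set $\mathcal W$ of words with duration in $[T,T+3\Lambda]$, so $|\mathcal W|=O(e^{sT})$.

A line is \emph{parsed with phase} $\theta\in[0,D)$ as follows.
A pointer $\ell$ starts at $-D-\theta$, and one step is repeated while $\ell<T$:
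\begin{quote}
If the earliest unlabeled pulse $u$ lies in $[\ell,\ell+D)$, give it the label $y_u=\ell$, write $1$, and add $1$ to $\ell$.
Otherwise write $0$ and add $D$ to $\ell$.
\end{quote}
No unlabeled pulse ever precedes the pointer.
Thus every pulse receives a label, and $x_u\in[y_u,y_u+D)$.
The word written begins with $0$, belongs to $\mathcal W$, and together with $\theta$ determines the labels.
For $\theta=0$ and $D=2$, the map $x\mapsto y$ is the adjacency reducing mapping \cite{shannon} used in \cite{kov}.

By Lemma~\ref{lem:conf}(ii), distinct codewords give distinct $n$-tuples of words, so $R_n(D)\ge0$.
This argument remains valid for a receiver with a clock.
Such a receiver also attains the rate $ns$: there are at least $e^{sT}$ words whose duration first reaches $T$ at the last letter, and it can tell them apart if each $1$ is sent as a pulse at the duration of the prefix before it.

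\section{The results}

\begin{theorem}
\label{thm:main}
There are $c_1,c_2>0$, depending only on $\Lambda$, such that for all $n\ge2$ and $D\in[1/\Lambda,\Lambda]$,
\begin{equation}
\label{eq:main}
  \frac{c_1\Psi_n(D)}{(\ln n)^6}-1\ \le\ R_n(D)\ \le\ c_2\Psi_n(D)\ln n .
\end{equation}
The upper bound is attained by codes that send pulses only at times in $\Z+D\Z$.
\end{theorem}

By the last assertion, \eqref{eq:main} also holds for a slotted bus on which the pulses of a line are at least $d$ slots apart and the delays are less than $d'$ slots, with $D=d'/d$ and $d$ slots as the time unit.
The effect is therefore not caused by unlimited timing precision.
We have not determined the correct power of $\ln n$.
In particular, for a fixed rational $D$ the lower bound gives no information as $n\to\infty$.

\subsection{Proof of the upper bound}

Since $R_n(D)\le ns$, we may assume that $n$ is large.
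Let $a/b$ attain the minimum in \eqref{eq:psi}, and let $\delta=|D-a/b|$.
Then $b\le\Psi$, $n\delta\le\Psi^2$ and $0\le a\le b\Lambda+1$.
Put $T=n$ and
\[
  w=6\Lambda^2\Psi,\qquad B=2\Lambda+\frac{\Psi^2}{\ln n},\qquad
  \eta=\Big\lceil\frac{w}{pb}\Big\rceil b\delta .
\]
We have $\eta=O(\Psi^3/n)$, so
\begin{equation}
\label{eq:eta}
  n\eta/B=O(\Psi\ln n),
\end{equation}
and $\Lambda+2\eta\le B\le T$ for large $n$.

\emph{The schedule.}
Each line reads a binary word letter by letter.
Its state is a triple of integers $(I,J,j)$, initially zero, with which we associate
\[
  \ell=I+DJ+j\eta,\qquad M=pJ-qI .
\]
The next letter is read at time $\ell$.
A one causes a pulse to be sent at that time and increases $I$ by $1$; a zero increases $J$ by $1$.
If now $|M|>w$, the word is discarded.
Otherwise, if $\ell\ge(j+1)B$, the state is \emph{reset} to
\[
  (I+za,\ J-zb,\ j+1),
\]
where $z$ is $M/(pb+qa)$ rounded toward zero.
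The reading ends when $\ell\ge T$, and the word read is then called \emph{good}.

After a reset, $|M|<pb+qa\le w/2$.
Since $|z|\le w/(pb)$, a reset changes $\ell$ by $\eta+z(a-bD)\in[0,2\eta]$.
Hence a one advances the time by at least $1$, a zero advances it by at least $D$, and every letter is read at a time $\ell\in[jB,(j+1)B)$.
For each $j$, the conditions $|M|\le w$ and $\ell\in[jB,(j+1)B)$ confine $(I,J)$ to a parallelogram with $O(wB)$ integer points.
So all good words are read at times from one set of $O(\Psi T)$ instants.
These lie in $\Z+D\Z$, because $b\delta=|bD-a|$.

\emph{Counting.}
With random letters, the increments of $M$ between resets are independent, have mean zero, and lie in $\{p,-q\}$.
At most $t=\Lambda B+1$ letters are read for each $j$.
If $\Psi^2<\ln n$, then $t\le3\Lambda^2\le w/2$ and no word is discarded.
Otherwise $t\le3\Lambda^2\Psi^2/\ln n$.
By Hoeffding's maximal inequality \cite{hoeffding}, a discard then occurs for a given $j$ with probability at most $2e^{-w^2/(2t)}\le n^{-3}$.
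There are $n$ lines and at most $n$ values of $j$, so all lines read good words with probability at least $1/2$.

A good word undergoes at most $2T/B$ resets, so its duration is at least $T-4\eta T/B$.
Consequently there are at least $\frac12\exp(nsT-4sn\eta T/B)$ tuples of $n$ good words.
The \emph{profile} of a tuple lists the number of pulses sent at each instant.
There are at most $(n+1)^{O(\Psi T)}$ profiles.
By \eqref{eq:eta}, some profile is shared by at least
\begin{equation}
\label{eq:size}
  \exp\big(nsT-O(\Psi T\ln n)\big)
\end{equation}
tuples.
We take these as the code.

\emph{Decoding.}
The receiver treats the instants in increasing order.
Suppose that it knows all letters read before the instant $\tau$.
It then knows which lines read a letter at $\tau$, and the rank of the next pulse on each of them.
The profile gives the number $N$ of these lines that read a one.
Their next pulses arrive before $\tau+D$, while the next pulses of the others are not sent before $\tau+D$.
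So the lines that read a one are the first $N$ to deliver their next pulse.
This recovers all letters read up to time $\tau$ as soon as the pulses sent up to time $\tau$ have arrived.

All codewords have equally many pulses, so they can be concatenated with pauses of length $\Lambda$.
Dividing the logarithm of \eqref{eq:size} by $T+\Lambda=n+\Lambda$ gives $C_n(D)\ge ns-O(\Psi\ln n)$.
\hfill$\blacksquare$

\smallskip
Fixing the weight at each instant follows the idea of unordered codes \cite{verhoeff,bb1}, and decoding without latency was already achieved for $D=2$ in \cite{ek}.
The new element is the set of instants, which between resets is the projection of a lattice strip, as in the cut-and-project construction of quasicrystals.

\subsection{Proof of the lower bound}

Let $L=\Theta(\ln n)$ be the least integer with $\max\{p,\frac12\}^L\le n^{-2}$.
Put
\[
  h=\frac{\Psi^2}{4n},\qquad k=\frac{\Psi}{K_2L},\qquad m=\lceil K_1k\rceil .
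\]
The constants $K_1,K_2\ge1$ are fixed in Lemmas~\ref{lem:escape} and~\ref{lem:conc}, in this order, and $c_1$ is chosen last.
Implied constants do not depend on them.
Since $R_n(D)\ge0$, we may assume that $\Psi\ge(\ln n)^6/c_1$.
For small $c_1$, this makes $n$ and $k$ as large as we wish.
Using $1\le\Psi\le2n^{1/3}$, we then have
\begin{equation}
\label{eq:par}
  \frac1{4n}\le h\le n^{-1/3},\qquad mh<\frac1\Lambda,\qquad 7\Lambda m\le\frac\Psi2 .
\end{equation}
The duration $T$ is taken large in terms of $n$.

The intervals $\Delta_t=[th,(t+1)h)$, $t\in\Z$, are called \emph{windows}.
An input is \emph{concentrated} if there is a set $A$ of at most $kT$ windows outside which it has at most $kT/h$ pulses.
We bound the two kinds of codewords separately.
Both bounds randomize the parsing, in the manner of Shannon's fractional packing bound \cite{shannon}.
The first shows that an input spread over many instants has many pulses that can be displaced unnoticed.

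\begin{lemma}
\label{lem:spread}
In a zero-error code of duration $T$, the number of codewords that are not concentrated is at most
\[
  \exp\big(nsT-\Omega(kT/L^5)+O(T/n+n)\big).
\]
\end{lemma}
\begin{IEEEproof}
Call a pulse a \emph{head} if it is the first on its line or is sent at least $1+h/L$ after its predecessor.
The head \emph{of} a pulse is the last head at or before it on its line.
A pulse is \emph{deep} if it comes $L$ or more places after its head.
A pulse that comes $r<L$ places after its head is sent after it by an amount in $[r,r+h)$.
Let $Z(x)$ be the number of deep pulses of $x$.
For a head $u$, let $S_u$ be the number of pulses sent in $[x_u-D-h,\,x_u-D]$, and define
\[
  \beta_u=\min\Big\{\frac hL,\frac D{2S_u}\Big\},\qquad
  G(x)=\sum_{u\text{ head}}\frac{\beta_u}{2D},
\]
where $D/0=\infty$.
Parse the lines with independent uniform phases.
Then $\sigma_u\defeq x_u-y_u$ is uniform on $[0,D)$, and these variables are independent for pulses on different lines.

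\emph{Step 1: few codewords have large $G$.}
Call a head $u$ \emph{loose} if $\sigma_u<\beta_u$, and $\sigma_v>\beta_u$ for every $v$ that is counted by $S_u$ and lies on another line.
This has probability at least $(\beta_u/D)(1-S_u\beta_u/D)\ge\beta_u/(2D)$.

The letter $1$ of a loose head $u$ is immediately preceded by a $0$.
For the first pulse of a line this holds because the word begins with $0$.
If $u$ has a predecessor $v$, it holds because $y_u>x_u-h/L\ge y_v+1$.
Exchanging the two letters lowers $y_u$ by $D$ and changes no other label.
Make this exchange for an arbitrary set of loose heads, and let $y'$ be the new labels, which still increase along each line.

We claim that $y'$ fits $x$.
Let $x_v+D\le x_u$; we may assume that $u,v$ are on different lines.
If $u$ was not lowered, then $y'_v\le x_v\le x_u-D<y'_u$.
If it was, then $y'_u>x_u-D-\beta_u$.
Moreover $y'_v\le x_v-\sigma_v<x_u-D-\beta_u$, since either $x_v<x_u-D-h$ or $\sigma_v>\beta_u$.
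This proves the claim.

A codeword with $f$ loose heads thus yields $2^f$ elements of $\mathcal W^n$ whose labels fit it.
By Lemma~\ref{lem:conf}(i), different codewords yield disjoint sets.
Averaging over the phases and applying Jensen's inequality gives
\begin{equation}
\label{eq:G}
  \sum_x2^{G(x)}\le|\mathcal W|^n\le\exp\big(nsT+O(n)\big),
\end{equation}
where the sum is over the code.

\emph{Step 2: few codewords have large $Z$.}
Let $Z'(\omega)$ count the ones in $\omega$ that are immediately preceded by $L$ ones.
Let $u$ be deep, and let $v$ be the pulse $L$ places before it.
If $\sigma_v<D-h$, which has probability at least $1/2$, then $u$ is counted by $Z'$.
Since the parsing is injective on the code, Jensen's inequality gives
\[
  \sum_xe^{sZ(x)/4}\le\Big(\sum_{\omega\in\mathcal W}e^{sZ'(\omega)/2}\Big)^{n}.
\]
In a sequence of random letters, the lengths $g$ of the possibly empty runs of ones before successive zeros are independent, and
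\[
  \E\,e^{s\max\{g-L,0\}/2}\le1+\sum_{i\ge1}p^{L+i/2}=1+O(n^{-2}).
\]
The sequence has $O(1)$ prefixes in $\mathcal W$, all contained in its first $O(T)$ runs, and each $\omega\in\mathcal W$ is a prefix with probability $\Omega(e^{-sT})$.
Therefore
\begin{equation}
\label{eq:Z}
  \sum_xe^{sZ(x)/4}\le\exp\big(nsT+O(T/n+n)\big).
\end{equation}

\emph{Step 3: small $G$ and $Z$ imply concentration.}
Suppose that $G(x)\le\gamma T$ and $Z(x)\le\gamma T$.
Let $H_t\le n$ be the number of heads in $\Delta_t$, and let $H_t^+=\max\{H_t,1/h\}$.
Let $Z_t$ be the number of deep pulses in $[th-D-h,\,th-D+h)$, so that $\sum_tZ_t=2Z(x)$.
Say that $t'$ is \emph{linked} to $t$ if $|t'h-(th-D-r)|\le3h$ for some integer $0\le r<L$.
At most $7L$ indices are linked to $t$.

For a head $u$ in $\Delta_t$, the pulses counted by $S_u$ lie on different lines, and those that are not deep have their heads in linked windows.
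Hence
\[
  S_u\le Z_t+\sum_{t'\text{ linked to }t}H_{t'} .
\]
Call $t$ \emph{dominated} if $H_{t'}\ge2H_t^+$ for some $t'$ linked to $t$.
If $t$ is not dominated and $Z_t\le1/h$, then $S_u\le15LH_t^+$, so $\beta_u=\Omega(1/(LH_t^+))$.
The heads in $\Delta_t$ then contribute $\Omega(\min\{1,hH_t\}/L)$ to $G(x)$.
At most $2hZ(x)$ indices have $Z_t>1/h$, and so
\[
  \Phi\defeq\sum_{t\text{ not dominated}}\min\{1,hH_t\}=O(L\gamma T).
\]

Call $t$ a \emph{peak} if it is not dominated and $H_t\ge1/h$.
There are at most $\Phi$ peaks.
Start from an index $t$ that is dominated or has $H_t\ge1/h$, and pass to a dominating index as long as there is one.
The number of heads is at least $2$ after the first step and at least doubles at each step, so we reach a peak $t^*$ within $\log_2n\le L$ steps.
Every pulse that is not deep and has its head in $\Delta_t$ is therefore within $(3L+2)h$ of a point
\[
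  t^*h+jD+r,\qquad 0\le j\le L,\quad 0\le r\le L^2,
\]
with $j,r$ integers.
All such pulses are covered by $O(L^4\Phi)=O(L^5\gamma T)$ windows.

Every other pulse is deep, or has its head in an undominated window with $H_t<1/h$.
These windows contain at most $\Phi/h$ heads, so there are at most $Z(x)+L\Phi/h=O(L^2\gamma T/h)$ other pulses.
Thus $x$ is concentrated if $\gamma$ is a small enough constant multiple of $k/L^5$.
The lemma now follows from \eqref{eq:G} and \eqref{eq:Z}.
\end{IEEEproof}

For concentrated codewords, we let the pointer skip short stretches of time that avoid $A$.
This shortens the words and so reduces their number.
The next lemma shows that the pointer has many opportunities to do so; it is here that the arithmetic of $D$ enters.
Put
\[
  t_0=\lfloor m^2/(4\Lambda)\rfloor,\qquad \rho=5m/t_0,
\]
so that $\rho\le1$ and $\rho m=O(1)$.
A position $\ell$ is \emph{free} if $[\ell,\ell+h)$ meets no window of $A$.

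\begin{lemma}
\label{lem:escape}
Let $K_1$ be large enough, and let $[\tau,\tau+m^2)$ meet at most $8km^2$ windows of a set $A$.
A pointer starts at some $\ell_0\in[\tau,\tau+2\Lambda]$ and makes $t_0$ steps.
In each step, if its position is free, it first \emph{slides} forward by $h$ with probability $\rho$.
It then advances by the duration of a random letter.
The pointer stays in $[\tau,\tau+m^2)$, and with probability at least $1/2$ it slides at least $m$ times.
\end{lemma}
\begin{IEEEproof}
The first assertion holds because each step is shorter than $2\Lambda$.
After $t$ steps, write
\[
  \ell_t=\ell_0+I_t+DJ_t+r_t,\qquad M_t=pJ_t-qI_t,
\]
where $I_t$ and $J_t$ count the ones and zeros, and $r_t$ is the total length of the slides.
With $\lambda=p+qD\in[1/\Lambda,\Lambda]$, we have
\begin{equation}
\label{eq:J}
  \lambda J_t=M_t+q(\ell_t-\ell_0-r_t).
\end{equation}
Let $\nu$ be the first $t$ at which $t=t_0$, or $r_t=mh$, or $|M_t|>m$.
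By Kolmogorov's inequality, $\max_{t\le t_0}|M_t|>m$ has probability at most $t_0pq/m^2\le1/32$.

Suppose that the second assertion fails.
Then $\Pr\{\nu=t_0\}\ge2/5$, so $\E\nu\ge2t_0/5$.
There are at most $m$ slides before $\nu$, so the expected number of $t<\nu$ with $\ell_t$ free is at most $m/\rho=t_0/5$.
The expected number of $t<\nu$ with $\ell_t$ not free is therefore at least $t_0/5$.
These positions lie in at most $8km^2$ intervals of length $2h$, and no point belongs to more than two of the intervals.

Take an independent copy of the pointer with the same $\ell_0$, denoted by primes.
Let $X$ be the number of \emph{meetings}, that is, of pairs $(t,t')$ with $t<\nu$, $t'<\nu'$ and $|\ell_t-\ell'_{t'}|<2h$.
The Cauchy--Schwarz inequality, applied to the expected numbers of visits to the intervals, gives
\begin{equation}
\label{eq:meet}
  \E X\ge\frac{(t_0/5)^2}{16km^2}=\Omega(m^2/k).
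\end{equation}
We show that $\E X=O(m)$, which contradicts \eqref{eq:meet} for large $K_1$.

By Dirichlet's theorem, $D=a/b+\varepsilon$ with $b\le7\Lambda m$ and $7\Lambda mb|\varepsilon|<1$.
Since $b\le\Psi/2$ by \eqref{eq:par}, the definition of $\Psi$ gives $|\varepsilon|\ge h$.
For a pair $(t,t')$, write $\bar\ell=\ell_t-\ell'_{t'}$, and define $\bar I,\bar J,\bar M,\bar r$ in the same way.
Put
\[
  \Xi\defeq\bar M+(\lambda/\varepsilon-q)\,\bar r .
\]
At a meeting, \eqref{eq:J} gives $|\bar J|\le3\Lambda m$.
The integer
\[
  b\bar I+a\bar J=b\,(\bar\ell-\varepsilon\bar J-\bar r)
\]
then has absolute value at most $b|\varepsilon|(2+3\Lambda m+m)<1$, so it is zero.
Thus $\varepsilon\bar J+\bar r=\bar\ell$.
Combining this with \eqref{eq:J}, we find that at a meeting
\begin{equation}
\label{eq:Xi}
  |\Xi|=|\lambda/\varepsilon-q|\,|\bar\ell|\le2\lambda+1 .
\end{equation}

Now run the two pointers together.
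At each stage advance the one that is behind, or the first in case of a tie, and stop as soon as $t=\nu$ or $t'=\nu'$.
Every step is longer than $2h$, so this process passes through every meeting.

Follow the convex, $1$-Lipschitz function $\sqrt{1+\Xi^2}$ along the process.
A slide changes $\Xi$ by at most $\lambda+1$, and there are at most $2m$ slides, so together they change the function by $O(m)$.
A letter changes $\Xi$ by a mean-zero amount of variance $pq=\Omega(1)$ and absolute value at most $1$.
In conditional expectation it therefore never decreases the function.
At a stage that begins with a meeting, it increases the function by $\Omega(1)$, because $|\Xi|=O(1)$ by \eqref{eq:Xi}.
At the end, $|\Xi|=O(m)$.
Taking expectations gives $\E X=O(m)$.
\end{IEEEproof}

The last step is a discrete form of the Tanaka-formula argument for bounding local time.

\begin{lemma}
\label{lem:conc}
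If $K_2$ is large enough, a zero-error code of duration $T$ has at most $\exp(nsT-\Psi T+O(n))$ concentrated codewords.
\end{lemma}
\begin{IEEEproof}
Only windows that meet $[0,T)$ matter, so there are $\exp(O(kLT))$ choices of $A$.
Fix one, and consider the codewords with at most $kT/h$ pulses outside it.

Cut $[0,T)$ into blocks of length $m^2$, ignoring a final incomplete block.
Call a block \emph{sparse} if it meets at most $8km^2$ windows of $A$.
Each window meets at most two blocks, so at most $T/(4m^2)$ blocks are not sparse.
Group the sparse blocks, in order, into \emph{rounds} of $L$ blocks, ignoring any that are left over.
The number of rounds is $N\ge T/(2Lm^2)$.

\emph{A modified parsing.}
Give each line an independent uniform phase $\theta$, and an independent coin for each step that shows heads with probability $\rho$.
The pointer starts at $-D-\theta$, with the first round current.
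While $\ell<T$, perform a step consisting of three parts.
\begin{enumerate}
\item
Make an \emph{attempt} if the pointer is free and lies in a block of the current round, fewer than $m$ slides have been made in this round, and the coin shows heads.
In an attempt, if the earliest unlabeled pulse lies in $[\ell,\ell+h)$, record an \emph{alarm}.
Otherwise slide, that is, add $h$ to $\ell$.
\item
Write a letter and advance $\ell$ as in the ordinary parsing, labeling a pulse if the letter is $1$.
\item
If $\ell$ has reached the end of the last block of the current round, close the round and make the next one, if any, current.
If the closed round had only $r<m$ slides, call it \emph{short} and add $(m-r)h-D$ to $\ell$.
\end{enumerate}
The amount added in part 3 is negative by \eqref{eq:par}.
So again no unlabeled pulse ever precedes the pointer, and $x_u\in[y_u,y_u+D)$ for all $u$.
The \emph{transcript} of a line consists of its letters and the outcomes of its attempts.
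Given the phase and the coins, it determines the labels.
By Lemma~\ref{lem:conf}(ii), distinct codewords have distinct $n$-tuples of transcripts.

\emph{Counting transcripts.}
Generate a transcript at random, using random letters and letting each attempt be an alarm with probability $n^{-2}$.
Condition on the past at the start of a round.
Without alarms, Lemma~\ref{lem:escape} would apply to each of its $L$ blocks in turn, and the round would be short with probability at most $2^{-L}$.
An alarm occurs among its first $m$ attempts with probability at most $m/n^2$.
So the round is short with conditional probability at most $2m/n^2$, and the number $F$ of short rounds satisfies
\begin{equation}
\label{eq:F}
  \E\,e^{sDF}\le\exp\big(O(Nm/n^2)\big).
\end{equation}

Consider a transcript with word $\omega$ and $\alpha$ alarms.
All rounds are closed when the parsing ends, so the final position of the pointer is $-D-\theta+|\omega|+Nmh-DF$.
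This is at most $T+2\Lambda$, whence
\[
  |\omega|\le T+4\Lambda-Nmh+DF .
\]
Given the phase and the coins, the transcript has probability at least $e^{-s|\omega|}n^{-2\alpha}(1-n^{-2})^{Nm}$.
Sum over transcripts, average over the phase and the coins, and use \eqref{eq:F}.
Since $h\ge1/(4n)$ and $n$ is large, the terms $O(Nm/n^2)$ are absorbed, and
\begin{equation}
\label{eq:kraft}
  \E\sum_{\text{transcripts}}n^{-2\alpha}\le\exp\big(sT-\tfrac12sNmh+O(1)\big).
\end{equation}

\emph{Counting alarms.}
Now fix a codeword $x$.
Only a pulse outside the windows of $A$ can cause an alarm.
Let $u$ be such a pulse, of rank $i$ on its line.
At most one step begins with $u$ as the earliest unlabeled pulse and $x_u\in[\ell,\ell+h)$, because $u$ is labeled in that step.
For an attempt to be possible there, $\ell$ must lie in a block of the current round, say the $j$th, with $r<m$ slides made.
The value of $x_u$ leaves at most two possibilities for $j$, and
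\[
  \ell\equiv-\theta+(i-1)+(j-1)mh+rh\pmod D .
\]
This confines $\theta$ to at most two arcs of length $mh$ modulo $D$.
The coin of the step is independent of $\theta$ and of all earlier coins.
Hence $u$ causes an alarm with probability at most $2\rho mh/D=O(h)$.
The total number $\alpha(x)$ of alarms on all lines thus has mean $O(kT)$, and by Jensen's inequality
\[
  \E\,n^{-2\alpha(x)}\ge\exp\big(-O(kLT)\big).
\]

The sum of the left-hand side over the codewords under consideration is at most the $n$th power of \eqref{eq:kraft}.
Summing also over $A$, we find that there are at most
\[
  \exp\big(nsT-\tfrac12snNmh+O(kLT)+O(n)\big)
\]
concentrated codewords.
Here $kL=\Psi/K_2$, while $m\le2K_1k$ gives
\[
  nNmh\ge\frac{\Psi^2T}{8Lm}\ge\frac{K_2}{16K_1}\Psi T .
\]
The lemma follows for large $K_2$.
\end{IEEEproof}

Adding the bounds of Lemmas~\ref{lem:spread} and~\ref{lem:conc} and letting $T\to\infty$, we obtain
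\[
  R_n(D)\ge\min\big\{\Omega(k/L^5)-O(1/n),\ \Psi\big\}.
\]
Since $k/L^5=\Psi/(K_2L^6)$, this completes the proof of Theorem~\ref{thm:main}.
\hfill$\blacksquare$

\subsection{Dependence on the skew bound}

The irrationality exponent $\mu\in[2,\infty]$ of an irrational number $D$ is the supremum of the $\kappa$ for which $|D-a/b|<b^{-\kappa}$ has infinitely many solutions.
It equals $2$ for almost all $D$ \cite{khinchin} and, by Roth's theorem \cite{roth}, for all irrational algebraic $D$.

\begin{corollary}
Fix $D>0$ and let $n\to\infty$.
If $D$ is rational, then $R_n(D)=O(\ln n)$, with a constant depending on $D$.
If $D$ is irrational with irrationality exponent $\mu$, then
\begin{align*}
  \liminf_{n\to\infty}\frac{\ln(2+R_n(D))}{\ln n}&=\frac1{\mu+2},\\
  \limsup_{n\to\infty}\frac{\ln(2+R_n(D))}{\ln n}&=\frac{\mu-1}{3\mu-2},
\end{align*}
where the values for $\mu=\infty$ are $0$ and $1/3$.
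In particular, $R_n(D)=n^{1/4+o(1)}$ if $\mu=2$, and $R_n(D)$ is bounded by a power of $\ln n$ if and only if $D$ is rational.
\end{corollary}
\begin{IEEEproof}
If $D=a/b$, then $\Psi_n(D)\le b$.
In general, Theorem~\ref{thm:main} gives $\ln(2+R_n(D))=\ln\Psi_n(D)+O(\ln\ln n)$, so it suffices to study $\Psi_n(D)$ for irrational $D$.

If $\kappa>\mu$, then $|D-a/b|\ge cb^{-\kappa}$ for some $c>0$ and all $a,b$.
Hence $\Psi_n(D)\ge c'n^{1/(\kappa+2)}$ for some $c'>0$.
If $0<\kappa<\mu$, there are infinitely many $b$ with $|D-a/b|<b^{-\kappa}$ for some $a$, and $\Psi_n(D)\le3b$ at $n=\lceil b^{\kappa+2}\rceil$.
This proves the first formula.

Let $a_j/b_j$ be the convergents of $D$.
We use the standard facts that
\[
  \frac1{2b_jb_{j+1}}<\Big|D-\frac{a_j}{b_j}\Big|<\frac1{b_jb_{j+1}}
\]
and that $\limsup_j\ln b_{j+1}/\ln b_j=\mu-1$.
For $n_j=b_jb_{j+1}^3$, the latter gives
\[
  \limsup_{j\to\infty}\frac{\ln b_{j+1}}{\ln n_j}=\frac{\mu-1}{3\mu-2}\eqqcolon\chi .
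\]
A fraction $a/b\ne a_j/b_j$ with $b\le b_{j+1}/2$ is at distance at least $2/(b_jb_{j+1})$ from $a_j/b_j$.
So every fraction with $b\le b_{j+1}/2$ is at distance at least $1/(2b_jb_{j+1})$ from $D$.
It follows that $\Psi_{n_j}(D)\ge b_{j+1}/2$, and the upper limit is at least $\chi$.
Conversely, let $\chi<\chi'<1/2$.
For large $j$ and $n_{j-1}\le n\le n_j$,
\[
  \Psi_n(D)\le b_j+b_{j+1}\sqrt{n/n_j}\le2n^{\chi'} .
\]
This proves the second formula.
Finally, $\chi\ge1/4$ for every irrational $D$.
\end{IEEEproof}

Because Theorem~\ref{thm:main} is uniform in $D$, it also describes the neighborhood of the channel of \cite{ek,kov}.
Let $0<|\epsilon|\le n^{-1/3}$.
A fraction closer to $2+\epsilon$ than $2$ is must have denominator at least $1/(2|\epsilon|)\ge\frac12\sqrt{n|\epsilon|}$.
Hence $\Psi_n(2+\epsilon)$ is within a constant factor of $1+\sqrt{n|\epsilon|}$.
Changing the skew bound from $2$ to $2\pm n^{-1/3}$ thus raises the cost of self-synchronization from $O(\ln n)$ to $n^{1/3+o(1)}$, which is the largest exponent possible for $D\in[1/\Lambda,\Lambda]$.

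\end{document}
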